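# How Large and How Clean Must a Phase I Sample Be? Dimension-Free Thresholds for High-Dimensional Control Charts

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-dimensional control chart must learn its parameters and its control limit from $m$ Phase I observations, a fraction $\varepsilon$ of which may be outliers. We ask when the resulting chart can give the same signals as the diagonal-distance chart with known parameters, at a false alarm rate $\alpha$ that may be far smaller than both $1/m$ and $\varepsilon$. For normal processes we obtain thresholds that hold in every dimension and for every correlation matrix. With $t=\log(1/\alpha)$, the condition $t(\varepsilon+m^{-1/2})\to0$ is necessary. It is also sufficient when $t=o(m^{1/13})$, and it is sufficient for all $\alpha$ once $\varepsilon$ is replaced by $\varepsilon\log(1/\varepsilon)$. In particular, a Phase I analysis with a fixed overall false alarm probability can match the known-parameter analysis if and only if $\varepsilon\log m\to0$. These thresholds are those of a single quality characteristic. The procedures estimate the far tail of the charting statistic from a contaminated Gram matrix, without estimating the mean vector or the covariance matrix.

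## 1 Introduction

A control chart is only as reliable as the Phase I sample from which it is built, and the effect of estimation on false alarms is a long-standing concern in process monitoring (Jensen et al. 2006). When the number $p$ of quality characteristics exceeds the sample size $m$, Hotelling's statistic is unavailable. A common substitute is a Mahalanobis distance that retains only the variances. Ro et al. (2015) combined this distance with the minimum diagonal product estimator to detect outliers, and Li and Jin (2022) gave a block version. Ebadi et al. (2021a, 2021b) turned it into Phase I and Phase II charts. Since charts operate at very small false alarm rates, they corrected the control limit by a Cornish–Fisher term and a simulated finite sample coefficient.

The theory behind these charts assumes outlier-free data, weak correlation and $p=o(m^2)$, and it does not control the relative error of a small false alarm rate. Ebadi et al. (2021a) state without proof that the approximation survives contamination if consistent robust estimators are used, and they leave highly correlated processes open. Correlation alone is a real obstacle. For perfectly correlated variables, the Cornish–Fisher limit has false alarm rate $\alpha^{2/3+o(1)}$ as $\alpha\to0$, even with known parameters. So the basic question remains: how large and how clean must the Phase I sample be?

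Neighbouring work answers parts of this question. In one dimension, Roquain and Verzelen (2022) showed that a multiple testing procedure with an unknown normal null can mimic the oracle exactly when the outlier fraction is $o(1/\log m)$. For uncontaminated data and arbitrary covariance, Wang and Xu (2022) calibrate squared norms at a fixed level, Blanchard and Fermanian (2021) estimate quantile bounds up to constants, and Kong and Valiant (2017) estimate the spectrum. Chernozhukov and Chetverikov (2026) obtain relative error bounds for the bootstrap over rectangles. The robust covariance estimators of Chen et al. (2018), Abdalla and Zhivotovskiy (2022) and Minasyan and Zhivotovskiy (2023) need more observations than the dimension or the effective rank. Conformal methods can be used with contaminated reference data (Bashari et al. 2025), but their p-values are at least $1/(m+1)$. To our knowledge, no earlier result calibrates a chart in the far tail when outliers are present and $p$ and the correlations are unrestricted.

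This paper does so, and proves matching lower bounds. The main device is to choose the subsample with the smallest bootstrap expected shortfall. This follows the subset principle of the minimum covariance determinant (Rousseeuw and Van Driessen 1999), but it admits a convex relaxation that no configuration of outliers can inflate. Some ingredients are borrowed. Canonne et al. (2023) used Gram matrices for robust testing with known covariance, and Chung and Ahn (2021) used random rotations for outlier detection. Our use of hypercontractivity to sample a rare event follows an idea of Klartag and Regev (2011).

Section 2 describes the charts, Section 3 states their performance and the lower bound, and Section 4 concludes. The proofs are in the appendices.

## 2 Proposed Method

### 2.1 Charting statistic and robust parameter estimation

The Phase I observations $X_1,\dots,X_m\in\mathbb R^p$ are independent. All but at most $k=\lfloor\varepsilon m\rfloor$ of them follow $N_p(\mu,\Sigma)$. The others have arbitrary distributions and positions, and the bound $\varepsilon$ is known. The matrix $\Sigma$ may be singular, but its diagonal part $D$ is positive. Put $\rho=D^{-1/2}\Sigma D^{-1/2}$. Throughout, $\alpha\le1/20$, $t=\log(1/\alpha)$ and $L=\log(1/\varepsilon)$, with $\varepsilon L=0$ when $\varepsilon=0$.

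For a symmetric matrix $A$ and a standard normal vector $g$, let $Q_A=g'Ag-\operatorname{tr}A$, and let $q_u(A)$ be its upper $u$-quantile. The known-parameter chart signals on
$$\mathcal A=\{x:\ (x-\mu)'D^{-1}(x-\mu)-p>q_\alpha(\rho)\}.$$

Let $z_u$ be the upper normal $u$-quantile. For a list of numbers, $\operatorname{mad}$ is the lower median of their absolute values divided by $z_{1/4}$. The trimmed mean $\operatorname{tm}_k$ is their average after the $k$ largest and $k$ smallest are discarded. Set $n=\lfloor m/4\rfloor$.

*Step 1.* Form $(X_{2i}-X_{2i-1})/\sqrt2$ for $i\le n$. Let $\widehat D$ be diagonal, with $j$th entry the squared mad of the $j$th coordinates of these vectors.

*Step 2.* Form $V_i=\widehat D^{-1/2}(X_{2n+2i}-X_{2n+2i-1})/\sqrt2$ for $i\le n$, and put $\hat\tau=\operatorname{tm}_k\{|V_i|^2\}$. The charting statistic is
$$T(x)=\operatorname{tm}_k\{(x-X_i)'\widehat D^{-1}(x-X_i):\ 2n<i\le4n\}-2\hat\tau .$$

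The proposed chart signals on $\widehat{\mathcal A}=\{x:T(x)>\hat q\}$, with $\hat q$ given by one of the two algorithms below. The statistic trims distances to the Phase I observations, so no estimate of $\mu$ is needed.

### 2.2 Control limit

The expected shortfall of $Q_A$ is
$$\mathrm{ES}_u(A)=\frac1u\int_0^uq_v(A)\,dv=\max\{\mathrm E[\varphi Q_A]:\ 0\le\varphi\le1/u,\ \mathrm E\varphi=1\}.$$
It is convex and positively homogeneous in $A$ (see Rockafellar and Uryasev 2000). Define the convex set
$$\mathcal W_k=\{W\in\mathbb R^{n\times n}:\ W\succeq ww'\text{ for }w=\operatorname{diag}W,\ \operatorname{tr}W\ge n-k\}.$$
It contains $ss'$ whenever $s$ is the indicator vector of at least $n-k$ indices. Write $\circ$ for the entrywise product.

**Algorithm 1: Minimum expected shortfall**

*Step 3.* Let $V$ have rows $V_i'$, and compute
$$\widehat H=\frac{VV'-\hat\tau I}{n},\qquad \widehat{\mathrm{ES}}_u=\min_{W\in\mathcal W_k}\mathrm{ES}_u(\widehat H\circ W).$$

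*Step 4.* With $\omega=t(\varepsilon L+m^{-1/2})$ and $h=\min(\omega^{1/4},1/2)$, set
$$\hat q=h^{-1}\big[\widehat{\mathrm{ES}}_\alpha-(1-h)\widehat{\mathrm{ES}}_{(1-h)\alpha}\big].$$

Step 3 is a convex program whose size does not depend on $p$.

### 2.3 A control limit for heavier contamination

The factor $L$ in $\omega$ is the price of deleting good observations. The next algorithm avoids it by using medians on both sides of a Gram matrix. It is meant to establish the exact threshold and is not computationally efficient.

**Algorithm 2: Two-stage medians**

Before Step 1, replace $\varepsilon$ by $\max(\varepsilon,m^{-1/13})$. Put $N=\lceil\varepsilon^{-10}\rceil$ and $J=\min(p,\lceil\varepsilon^{-4}\rceil)$.

*Step 3.* Select $N$ of the $V_i$ at random as the rows of $V_*$. For $v\in\mathbb R^N$ let $s(v)=\operatorname{mad}\{v'V_*V_i:\ i\text{ not selected}\}$. Choose $\widehat A\succeq0$ and $\delta\ge0$ such that
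$$(1+\delta)^{-1}s(v)\le(v'\widehat Av)^{1/2}\le(1+\delta)s(v)\quad\text{for all }v,$$
with $\delta$ within $\varepsilon$ of its infimum. Write $\widehat A=FF'$ with $F$ of size $N\times p$. If either operation is impossible, set $\hat q=0$ and stop.

*Step 4.* For $j\le J$, maximizing over subspaces $\mathcal L\subset\mathbb R^p$, put
$$\hat\lambda_j=\sup_{\dim\mathcal L=j}\ \min_{v\in\mathcal L,\,|v|=1}\operatorname{mad}(Fv).$$
Let $\hat v=\operatorname{tm}_{\lceil10\varepsilon N\rceil}\{\widehat A_{ii}\}$ and
$$\hat\sigma^2=\Big[2\Big(\hat v-\sum_{j\le J}\hat\lambda_j^2\Big)+(\varepsilon t)^{1/4}\big(\hat\lambda_1^2+\hat v/t\big)\Big]_+ .$$
Let $\hat q$ be the upper $\alpha$-quantile of $\widehat S=\sum_{j\le J}\hat\lambda_j(g_j^2-1)+\hat\sigma g_0$, where the $g_j$ are independent standard normal variables.

## 3 Performance evaluation

All limits are taken as $m\to\infty$. The quantities $p,\alpha,\varepsilon,\mu,\Sigma$ and the outlier distributions and positions may vary arbitrarily with $m$, so the results are uniform. We measure the distance between two charts by
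$$\ell=\alpha^{-1}\Pr\big(X\in\widehat{\mathcal A}\,\triangle\,\mathcal A\ \big|\ \text{Phase I data}\big),$$
where $X\sim N_p(\mu,\Sigma)$ is a new observation. The conditional false alarm rate lies between $\alpha(1-\ell)$ and $\alpha(1+\ell)$. On an in-control stream, the two charts give their first signal at the same observation with conditional probability at least $1-\ell$.

**Theorem 1.** *Suppose that one of the following holds:*

- *(A) $t(\varepsilon L+m^{-1/2})\to0$, and Algorithm 1 is used;*
- *(B) $t(\varepsilon+m^{-1/13})\to0$, and Algorithm 2 is used.*

*Then:*

1. *$\ell\to0$ in probability.*
2. *$\sup_{\delta\in\mathbb R^p}\Pr(X_\delta\in\widehat{\mathcal A}\,\triangle\,\mathcal A)\to0$, where $X_\delta\sim N_p(\mu+\delta,\Sigma)$ is independent of the Phase I data.*

Part 2 says that the chart has the known-parameter power against every mean shift. The outliers cannot mask a shift, even if their distributions are chosen with that shift in view.

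**Theorem 2.** *Suppose that $t(\varepsilon+m^{-1/2})$ does not tend to zero. For every sequence of dimensions and every chart, possibly randomized, there is a sequence of processes and outlier configurations along which $\ell$ does not tend to zero in probability.*

Thus, if $t=o(m^{1/13})$, the known-parameter chart can be reproduced if and only if $\varepsilon t\to0$. If $\varepsilon L=O(m^{-1/2})$, and in particular without outliers, it can be reproduced if and only if $m/t^2\to\infty$.

To screen the Phase I sample itself, split it into two halves and classify each half with the chart built from the other, using Algorithm 2 and the contamination bound $3\varepsilon$.

**Corollary 1.** *Let $\alpha=\beta/m$ with $\beta>0$ fixed.*

1. *Suppose $\varepsilon\log m\to0$. With probability tending to one, this procedure flags exactly the same in-control observations as the known-parameter chart. The probability of any false alarm tends to $1-e^{-\beta}$. Each mean-shifted outlier receives the known-parameter decision with probability tending to one, uniformly.*
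2. *If $\varepsilon\log m$ does not tend to zero, no procedure flags exactly the same in-control observations with probability tending to one for all processes and outliers.*

## 4 Conclusion

For the diagonal-distance chart, dimension and correlation do not change the worst-case amount of Phase I data that is needed, or the contamination that can be tolerated. Corollary 1 gives, in every dimension, the same boundary that Roquain and Verzelen (2022) found for one-dimensional false discovery rate control.

One gap remains. When $t$ is at least of order $m^{1/13}$, our necessary and sufficient conditions on $\varepsilon$ differ by a factor $\log t$. The results are asymptotic, and we have not studied finite sample performance. The proofs also use normality of the in-control data and independence between those data and the outliers.

## References

Abdalla, P., Zhivotovskiy, N. 2022. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

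Bashari, M., Sesia, M., Romano, Y. 2025. Robust conformal outlier detection under contaminated reference data. arXiv:2502.04807.

Blanchard, G., Fermanian, J.-B. 2021. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Canonne, C., Hopkins, S., Li, J., Liu, A., Narayanan, S. 2023. The full landscape of robust mean testing. *Proceedings of FOCS*.

Carbery, A., Wright, J. 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters, 8*, 233–248.

Chen, M., Gao, C., Ren, Z. 2018. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics, 46*, 1932–1960.

Chernozhukov, V., Chetverikov, D. 2026. High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.

Chung, H. C., Ahn, J. 2021. Subspace rotations for high-dimensional outlier detection. *Journal of Multivariate Analysis, 183*.

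Ebadi, M., Chenouri, S., Steiner, S. H. 2021a. Phase I analysis of high-dimensional processes in the presence of outliers. arXiv:2110.13689.

Ebadi, M., Chenouri, S., Steiner, S. H. 2021b. On monitoring high-dimensional processes with individual observations. arXiv:2110.13696.

Ehrhard, A. 1983. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica, 53*, 281–301.

Jensen, W. A., Jones-Farmer, L. A., Champ, C. W., Woodall, W. H. 2006. Effects of parameter estimation on control chart properties: a literature review. *Journal of Quality Technology, 38*, 349–364.

Klartag, B., Regev, O. 2011. Quantum one-way communication can be exponentially stronger than classical communication. *Proceedings of STOC*.

Kong, W., Valiant, G. 2017. Spectrum estimation from samples. *Annals of Statistics, 45*, 2218–2247.

Laurent, B., Massart, P. 2000. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics, 28*, 1302–1338.

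Li, C., Jin, B. 2022. Outlier detection via a block diagonal product estimator. *Journal of Systems Science and Complexity, 35*.

Minasyan, A., Zhivotovskiy, N. 2023. Statistically optimal robust mean and covariance estimation for anisotropic Gaussians. arXiv:2301.09024.

Nelson, E. 1973. The free Markoff field. *Journal of Functional Analysis, 12*, 211–227.

Pisier, G. 1986. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics, 1206*, 167–241.

Ro, K., Zou, C., Wang, Z., Yin, G. 2015. Outlier detection for high-dimensional data. *Biometrika, 102*, 589–599.

Rockafellar, R. T., Uryasev, S. 2000. Optimization of conditional value-at-risk. *Journal of Risk, 2*, 21–41.

Roquain, E., Verzelen, N. 2022. False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *Annals of Statistics, 50*, 1095–1123.

Rousseeuw, P. J., Van Driessen, K. 1999. A fast algorithm for the minimum covariance determinant estimator. *Technometrics, 41*, 212–223.

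Sakhanenko, A. I. 1984. Rate of convergence in the invariance principle for non-identically distributed variables with exponential moments. *Trudy Instituta Matematiki (Novosibirsk), 3*, 4–49.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Wang, R., Xu, W. 2022. An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika, 109*, 1117–1132.

## Appendix A. Preliminary results

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, $\|\cdot\|_l$ for the $L^l$ norm and $\|\cdot\|_{\psi_1}$ for the subexponential norm. Define
$$\bar F_A(y)=\Pr(Q_A>y),\qquad \kappa_u(A)=\|A\|+\frac{\|A\|_F}{\sqrt{\log(1/u)}},\qquad\kappa(A)=\kappa_\alpha(A),$$
and put $\eta_0=\varepsilon+m^{-1/2}$ and $\eta=\varepsilon L+m^{-1/2}$. Under either (A) or (B),
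$$t\eta_0\to0,\qquad\sqrt t\,\eta\to0.\tag{1}$$
To each outlier attach an independent, unobserved in-control observation. The *latent* version of a quantity uses these in place of the outliers.

We use the following published results. Standard net, Bernstein, Chevet and Vapnik–Chervonenkis bounds can be found in Vershynin (2018).

**(K1)** For symmetric $A$, $\Pr(|Q_A|>2\sqrt s\|A\|_F+2s\|A\|)\le2e^{-s}$ (Laurent and Massart 2000; the proof allows eigenvalues of both signs). Hence, by subadditivity, $|\mathrm{ES}_u(A)-\mathrm{ES}_u(B)|\le Ct\,\kappa(A-B)$ for $\alpha/2\le u\le\alpha$.

**(K2)** For convex $f$, the map $y\mapsto\Phi^{-1}(\Pr(f(g)\le y))$ is concave (Ehrhard 1983).

**(K3)** For a nonzero polynomial $f$ of degree at most two, $\Pr(|f(g)|\le\gamma\|f(g)\|_2)\le C\sqrt\gamma$ (Carbery and Wright 2001).

**(K4)** If $g_1,g_2$ are jointly normal standard vectors with cross-covariance $\varrho I$, then $\Pr(g_1\in B_1,g_2\in B_2)\le[\Pr(g_1\in B_1)\Pr(g_2\in B_2)]^{1/(1+|\varrho|)}$ (Nelson 1973).

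**(K5)** For locally Lipschitz $f$ and $l\ge2$, $\|f(g)-\mathrm Ef(g)\|_l\le C\sqrt l\,\big\||\nabla f(g)|\big\|_l$ (Pisier 1986).

**(K6)** Let $\xi_j$ be independent and centred, with total variance $\sigma^2$ and $a\,\mathrm E|\xi_j|^3e^{a|\xi_j|}\le\mathrm E\xi_j^2$. Their sum can be coupled with $Z_0\sim N(0,\sigma^2)$ so that $\mathrm E\exp(ca|\sum\xi_j-Z_0|)\le1+a\sigma$ (Sakhanenko 1984).

**Lemma 1.** *Let $A\succeq0$ be nonzero, $u\le1/10$ and $t_u=\log(1/u)$. Suppressing $A$ in the notation:*

*(a) $|q_u|\le Ct_u\kappa_u$, and $|q_v-q_u|\le C\kappa_u|\log(v/u)|$ for $u/2\le v\le2u$;*

*(b) $|\log(\bar F(q_u+s\kappa_u)/u)|\le C|s|$ for every real $s\le t_u$;*

*(c) $\int_{q_u}^\infty\bar F(y)\sqrt{\log(1/\bar F(y))}\,dy\le Cu\sqrt{t_u}\,\kappa_u$.*

**Proof.** Let $x(z)=q_{1-\Phi(z)}$. By (K2), $x$ is convex and increasing. We first show that
$$x'(z)\asymp\|A\|_F+z\|A\|\qquad(z\ge1/2).\tag{2}$$
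A median lies within one standard deviation of the mean, so $|x(0)|\le\sqrt2\|A\|_F$. The upper bound follows from $x'(z)\le(x(2z)-x(0))/z$ and (K1).

For the lower bound, (K3) gives $x'(z)\ge x(0)-x(-1)\ge c\|A\|_F$. Next separate the term of $Q_A$ belonging to the largest eigenvalue. Its normal variable exceeds $z$ in absolute value with probability $2(1-\Phi(z))$, and the remaining sum is at least $-\sqrt2\|A\|_F$ with probability at least $1/2$. Hence $x(z)\ge z^2\|A\|-3\|A\|_F$, and
$$x'(z)\ge\frac{x(z)-x(0)}z\ge z\|A\|-10\|A\|_F.$$
The two lower bounds together prove (2).

We have $z_u^2\asymp t_u$, and the normal hazard rate is of order $z$ for $z\ge1/2$. Parts (a) and (c) follow from (2) by the substitution $y=x(z)$.

For (b), (2) gives $x'\ge cz_u\kappa_u$ on $[z_u/2,\infty)$. If $-ct_u\le s\le t_u$, then $q_u+s\kappa_u=x(z)$ with $z\ge z_u/2$ and $|z-z_u|\le C|s|/z_u$. The normal hazard rate is at most $Cz_u$ on this range, which proves the claim. If $s<-ct_u$, use $u\le\bar F(q_u+s\kappa_u)\le1$. ∎

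Call a random variable $r$ *negligible for $A$* if the following holds for each fixed $K\ge2$. There are numbers $\zeta\to0$ and events $\mathcal G$ with $\Pr(\mathcal G^c)\le Ce^{-Kt}$ such that
$$\Pr(|r|\ge s\kappa(A),\ \mathcal G\mid g)\le Ce^{-s/\zeta}\qquad(s\ge0).$$
In particular, $r$ is negligible if, for each $K$, it is bounded by $o(\kappa(A))$ outside probability $Ce^{-Kt}$.

**Lemma 2.** *If $r$ is negligible for $A\succeq0$, then $\Pr(|r|\ge\gamma|Q_A-q_u(A)|)=o(\alpha)$ for every fixed $\gamma>0$ and all $\alpha/2\le u\le2\alpha$.*

**Proof.** Write $\kappa=\kappa(A)$. By Lemma 1(b), $\Pr(|Q_A-q_u|\le s\kappa)\le C\alpha se^{Cs}$ for all $s\ge0$. The probability in question is therefore at most
$$Ce^{-Kt}+C\int_0^\infty e^{-v}\Pr(|Q_A-q_u|\le v\zeta\kappa/\gamma)\,dv\le C\alpha\big(e^{-(K-1)}+\zeta/\gamma\big)$$
for large $m$. Since $K$ is arbitrary, the lemma follows. ∎

**Lemma 3.** *Let $y_1,\dots,y_N$ be i.i.d. with $\|y_1-\mathrm Ey_1\|_{\psi_1}\le\sigma$. Replace at most $k\le N/4$ of them arbitrarily. The trimmed mean of the result satisfies*
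$$\|\operatorname{tm}_k-\mathrm Ey_1\|_{\psi_1}\le C\sigma\big[(k/N)\log(eN/k)+N^{-1/2}\big].$$

**Proof.** Assume $\mathrm Ey_1=0$. The trimmed sum lies between the sum of the $N-2k$ smallest $y_i$ and the sum of the $N-2k$ largest. Its absolute value is thus at most $|\sum y_i|$ plus the sum of the $2k$ largest $|y_i|$. Bernstein's inequality controls the first term. By a union bound over subsets, the second exceeds $C\sigma[k\log(eN/k)+s]$ with probability at most $e^{-s}$. ∎

## Appendix B. The estimated variances

Define
$$\Theta=D\widehat D^{-1}-I=\operatorname{diag}(\theta_j),\qquad\Delta=\rho^{1/2}\Theta\rho^{1/2},\qquad\Omega=\widehat D^{-1/2}\Sigma\widehat D^{-1/2}.$$
The matrices $\Omega$ and $\rho+\Delta$ have the same eigenvalues. Since $p$ is unrestricted, $\max_j|\theta_j|$ need not be small, so we work with moments.

**Lemma 4.** *Assume (1), and put $\kappa=\kappa(\rho)$. Then $\kappa(\Omega)/\kappa\to1$ in probability, $Q_\Delta$ is negligible for $\rho$, and $q_\alpha(\Omega)=q_\alpha(\rho)+o_P(\kappa)$.*

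**Proof.** The median in Step 1 lies between the latent order statistics of ranks $\lceil n/2\rceil\pm k$. After standardization, each of these is $z_{(1-U)/2}$ for a uniform order statistic $U$. For $2\le l\le cm$, the beta distribution gives $\|U-1/2\|_{2l}\le C\eta_0\sqrt l$ and $\|U^{-2}\|_{2l}\le C$. Also,
$$\big|z_{1/4}^2/z_{(1-U)/2}^2-1\big|\le C|U-1/2|/U^2.$$
Therefore
$$a_l:=\max_j\|\theta_j\|_l\le C\eta_0\sqrt l.\tag{3}$$
Since $\|\Delta\|_F^2=\sum_{i,j}\theta_i\theta_j\rho_{ij}^2$, we have $\big\|\|\Delta\|_F\big\|_l\le a_l\|\rho\|_F$. Taking $l=2$ gives $\kappa(\Delta)=O_P(\eta_0\sqrt t\,\kappa)=o_P(\kappa)$, which proves the first claim.

Fix $K$, put $l_0=2Kt$, and let $2\le l\le\lceil Kt\rceil$. With norms taken over $\Theta$ for fixed $g$, set
$$f_l(g)=\|g'\Delta g-\operatorname{tr}\Delta\|_{L^l(\Theta)},\qquad h_l(g)=\sup_{|v|=1}\|v'\Delta g\|_{L^l(\Theta)} .$$
Then $|\nabla f_l|\le2h_l$. Gaussian moment bounds, applied for fixed $\Theta$, give
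$$\mathrm Ef_l\le Cl\,a_l\|\rho\|_F,\qquad\mathrm Eh_l\le C\sqrt l\,a_l\|\rho\|_F.$$
For unit vectors $v_1,v_2$,
$$\|v_1'\Delta v_2\|_{L^l(\Theta)}\le a_l\sum_j|(\rho^{1/2}v_1)_j(\rho^{1/2}v_2)_j|\le a_l\|\rho\|,$$
so $h_l$ is $a_l\|\rho\|$-Lipschitz. Applying (K5) first to $h_l$ and then to $f_l$ yields
$$\|f_l(g)\|_{l_0}\le Ca_l\sqrt l\,\big(\sqrt{l_0}\|\rho\|_F+l_0\|\rho\|\big)\le Cl\,Kt\eta_0\,\kappa .$$

Put $\zeta=CKt\eta_0\to0$. By Markov's inequality and a union bound, $f_l(g)\le l\zeta\kappa/e$ for all these $l$, outside a set of $g$ of probability $e^{-Kt}$. For the remaining $g$, we get $\Pr(|Q_\Delta|\ge l\zeta\kappa\mid g)\le e^{-l}$. Adding the event $|Q_\Delta|\ge\lceil Kt\rceil\zeta\kappa$ to the exceptional set shows that $Q_\Delta$ is negligible.

Lemma 2 and Markov's inequality now give $\bar F_\Omega(q_\alpha(\rho))=\alpha(1+o_P(1))$. The last claim follows from Lemma 1(a). ∎

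## Appendix C. The control limits

**Proposition 1.** *Under (A) or (B), $\hat q=q_\alpha(\Omega)+o_P(\kappa(\Omega))$.*

Throughout this appendix we condition on $\widehat D$ and write $\kappa=\kappa(\Omega)$ and $\tau=\operatorname{tr}\Omega$. All bounds are uniform in $\Omega$. The latent version $Z$ of $V$ has i.i.d. $N(0,\Omega)$ rows, and it differs from $V$ in at most $k$ rows.

### C.1 Algorithm 1

Let $H=(ZZ'-\tau I)/n$, and let $u\in[\alpha/2,\alpha]$.

**Lemma 5.** *Under (A), $\mathrm{ES}_u(H)=\mathrm{ES}_u(\Omega)+O_P(\sqrt\omega\,\kappa)$.*

**Proof.** For $\xi\sim N_n(0,I)$ put $G(y)=\Pr(\xi'H\xi>y\mid Z)$, and write $\bar F=\bar F_\Omega$. With $\chi=|\xi|^2/n$,
$$\xi'H\xi=\chi\,\big(|Z'\xi|^2/|\xi|^2-\tau\big).$$
Given $\xi$, the vector $Z'\xi/|\xi|$ is $N(0,\Omega)$. For two independent multipliers $\xi_1,\xi_2$, the corresponding vectors have cross-covariance $\varrho\Omega$, where $\varrho$ is the cosine of the angle between the multipliers. Thus, by (K4),
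$$\mathrm EG(y)=\mathrm E\bar F(y/\chi),\qquad \mathrm EG(y)^2\le\mathrm E\big[\bar F(y/\chi_1)\bar F(y/\chi_2)\big]^{1/(1+|\varrho|)} .$$

Let $y_0=q_{2\alpha}(\Omega)$ and $y_1=q_{\exp(-\sqrt n)}(\Omega)$. For $y\in[y_0,y_1]$ put $t_y=\log(1/\bar F(y))\le\sqrt n$. When $|\chi-1|\le c$, Lemma 1(a) and (b) give
$$|\log(\bar F(y/\chi)/\bar F(y))|\le Ct_y|\chi-1|.$$
The variable $\Lambda=|\chi_1-1|+|\chi_2-1|+|\varrho|$ satisfies $\Pr(\Lambda>v)\le Ce^{-cnv^2}$ for $v\le1$. Hence
$$\frac{\mathrm EG(y)^2}{\bar F(y)^2}\le\mathrm E[e^{Ct_y\Lambda};\Lambda\le c]+Ce^{2t_y-cn}\le1+\frac{Ct_y}{\sqrt n}.$$
Similarly, $\mathrm EG(y)/\bar F(y)\ge1-Ct_y/\sqrt n$. Therefore
$$\mathrm E\big(G(y)-\bar F(y)\big)^2\le C\bar F(y)^2\,t_y/\sqrt n.\tag{4}$$

By Lemma 1(c), $\mathrm E\int_{y_0}^{y_1}|G-\bar F|\le C\alpha\sqrt\omega\,\kappa$. Beyond $y_1$, the Cauchy–Schwarz inequality gives
$$\mathrm E\int_{y_1}^\infty(G+\bar F)=\mathrm E(\chi Q_\Omega-y_1)_++\mathrm E(Q_\Omega-y_1)_+\le C\sqrt n\,\kappa\,e^{-\sqrt n/2}.$$
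This is $o(\alpha\sqrt\omega\,\kappa)$, because $t=o(\sqrt n)$.

By (4), $G(y_0)\ge\alpha$ with probability tending to one. A survival function $G$ with $G(y_0)\ge u$ has expected shortfall $y_0+u^{-1}\int_{y_0}^\infty\min(G,u)$. Consequently
$$|\mathrm{ES}_u(H)+\operatorname{tr}H-\mathrm{ES}_u(\Omega)|\le\frac2\alpha\int_{y_0}^\infty|G-\bar F|=O_P(\sqrt\omega\,\kappa).$$
Finally, $\operatorname{tr}H=O_P(\|\Omega\|_F/\sqrt n)=O_P(\omega\kappa)$. ∎

**Lemma 6.** *Let $B$ be a symmetric $n\times n$ matrix with orthonormal eigenvectors $o_j$. Suppose that any $2k$ squared coordinates of any $o_j$ sum to at most $\vartheta$. Then every $W\in\mathcal W_{2k}$ satisfies*
$$\mathrm{ES}_u(B\circ W)\ge\mathrm{ES}_u(B)-C\vartheta t\,\kappa(B).$$

**Proof.** Assume $B\ne0$, with eigenvalues $\nu_j$. Let $\Gamma=\mathrm E[gg'-I\mid Q_B>q_u(B)]$. By the variational formula for expected shortfall,
$$\mathrm{ES}_u(M)\ge\langle\Gamma,M\rangle\quad\text{for all symmetric }M,$$
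with equality at $M=B$. Sign symmetry in the eigenbasis gives $\Gamma=\sum_j\gamma_jo_jo_j'$. By (K1), every vector $x$ satisfies
$$\sum_j\gamma_jx_j\le C(\sqrt t\,|x|+t|x|_\infty).\tag{5}$$

Split $\gamma=\gamma^{(1)}+\gamma^{(2)}$, where $\gamma^{(1)}$ keeps the $\lceil t\rceil$ entries of largest absolute value, and split $\Gamma=\Gamma_1+\Gamma_2$ accordingly. Taking $x=\operatorname{sign}\gamma^{(1)}$ in (5) gives $|\gamma^{(1)}|_1\le Ct$, and hence $|\gamma^{(2)}|_\infty\le C$. Taking $x=\gamma^{(2)}$ then gives $|\gamma^{(2)}|\le C\sqrt t$.

Let $w=\operatorname{diag}W$ and $d=\mathbf 1-w$. Then $d\in[0,1]^n$ and $\sum_i d_i\le2k$, so $\sum_id_io_{ij}^2\le\vartheta$ for every $j$. Moreover,
$$W=\mathbf 1\mathbf 1'-d\mathbf 1'-\mathbf 1d'+U,\qquad U=W-ww'+dd'\succeq0,\qquad\operatorname{diag}U=d.$$
We bound three terms. First,
$$|\langle\Gamma,B\circ(d\mathbf 1'+\mathbf 1d')\rangle|=2\Big|\sum_id_i(\Gamma B)_{ii}\Big|\le2\vartheta\sum_j|\gamma_j\nu_j|\le C\vartheta t\kappa(B).$$
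Second, the Schur product theorem gives $(\|B\|I\pm B)\circ U\succeq0$. Hence $|o_j'(B\circ U)o_j|\le\vartheta\|B\|$, and
$$|\langle\Gamma_1,B\circ U\rangle|\le C\vartheta t\|B\|.$$
Third, $|U_{il}|\le\sqrt{d_id_l}$, so
$$|\langle\Gamma_2,B\circ U\rangle|\le\Big(\sum_id_i(\Gamma_2^2)_{ii}\Big)^{1/2}\Big(\sum_ld_l(B^2)_{ll}\Big)^{1/2}\le C\vartheta\sqrt t\,\|B\|_F.$$
Substituting these bounds in $\mathrm{ES}_u(B\circ W)\ge\langle\Gamma,B\circ W\rangle$ proves the lemma. ∎

**Proof of Proposition 1 under (A).** Let $\widetilde H=(ZZ'-\hat\tau I)/n$. It has the same eigenvectors as $H$. Lemma 3 gives $\hat\tau-\tau=O_P(\eta\|\Omega\|_F)$, so $t\kappa(\widetilde H-H)=O_P(\omega\kappa)$.

Direct calculation gives $\mathrm E\|H\|_F^2\le2\|\Omega\|_F^2$. For a unit vector $v$, the variable $v'Hv$ has the law of $Q_\Omega/n$. So (K1) and a net of size $9^n$ give $\|H\|\le C(\|\Omega\|+\|\Omega\|_F/\sqrt n)$ with probability tending to one. Thus $\kappa(\widetilde H)=O_P(\kappa)$.

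The law of $H$ is orthogonally invariant, so its eigenbasis can be chosen with each vector uniform on the sphere. Represent such a vector as $\xi/|\xi|$. Apply the subset bound in the proof of Lemma 3 to the $\xi_i^2$, with $s=2\log n$, and take a union bound over the $n$ eigenvectors. With probability tending to one, the hypothesis of Lemma 6 holds with $\vartheta=C(\varepsilon L+n^{-1}\log n)\le C\eta$.

Let $s$ indicate the uncontaminated rows, so that $\widehat H\circ ss'=\widetilde H\circ ss'$. For any symmetric $M$, the variable $Q_{M\circ ss'}$ is the conditional expectation of $Q_M$ given the coordinates selected by $s$. Hence $\mathrm{ES}_u(M\circ ss')\le\mathrm{ES}_u(M)$. Taking $W=ss'$ in Step 3 gives
$$\widehat{\mathrm{ES}}_u\le\mathrm{ES}_u(\widetilde H).$$
Conversely, $W\in\mathcal W_k$ implies $W\circ ss'\in\mathcal W_{2k}$. By Lemma 6, for all such $W$ simultaneously,
$$\mathrm{ES}_u(\widehat H\circ W)\ge\mathrm{ES}_u(\widetilde H\circ W\circ ss')\ge\mathrm{ES}_u(\widetilde H)-O_P(\omega\kappa).$$

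With (K1) and Lemma 5, we obtain $\widehat{\mathrm{ES}}_u=\mathrm{ES}_u(\Omega)+O_P(\sqrt\omega\,\kappa)$. Therefore
$$\hat q=\frac1{h\alpha}\int_{(1-h)\alpha}^\alpha q_v(\Omega)\,dv+O_P(\sqrt\omega\,\kappa/h)=q_\alpha(\Omega)+O_P(\omega^{1/4}\kappa),$$
where the last step uses Lemma 1(a). ∎

### C.2 Algorithm 2

The replacement of $\varepsilon$ preserves (B), so $\varepsilon t\to0$ and $m\ge\varepsilon^{-13}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Omega$. We use the following consequence of the Vapnik–Chervonenkis inequality for half-spaces, which is also the basis of the estimator of Chen et al. (2018).

**(M)** Take $n_0\ge cd\varepsilon^{-3}$ i.i.d. $N_d(0,B)$ vectors. With probability tending to one, the following holds for all $v\in\mathbb R^d$. If their inner products with $v$ are altered in at most $C\varepsilon n_0$ places, the mad of the result is $(1+O(\varepsilon))(v'Bv)^{1/2}$.

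Indeed, the empirical distribution functions of the absolute projections are uniformly accurate to $O(\sqrt{d/n_0})=o(\varepsilon)$, and the alterations move the rank of the median by $O(\varepsilon n_0)$.

**Proof of Proposition 1 under (B).** The bounds below hold with probability tending to one.

*First stage.* Put $Y=V_*\Omega^{1/2}$. At most $10\varepsilon N$ of its rows differ from their latent versions, which are i.i.d. $N(0,\Omega^2)$. Given $V_*$, the latent vectors $V_*Z_i$ for unselected $i$ are i.i.d. $N_N(0,YY')$. By (M), $s(v)=(1+O(\varepsilon))|Y'v|$ uniformly in $v$. Consequently,
$$(1-C\varepsilon)YY'\preceq\widehat A\preceq(1+C\varepsilon)YY'.\tag{6}$$
With $Y^+$ the pseudoinverse, set $B=Y^+\widehat A\,(Y^+)'+I-Y^+Y$. Then $\widehat A=YBY'$ and $\|B-I\|\le C\varepsilon$. So the factor $F$ exists and equals $YB^{1/2}O$ for some orthogonal $O$.

*Second stage.* Let $d=\lceil\varepsilon^{-7}\rceil$. Split the latent rows of $Y$ into their projections on the first $d$ eigenvectors of $\Omega$ and a remainder. Since $\lambda_{d+1}\le\|\Omega\|_F/\sqrt d$, Chevet's bound and Gaussian concentration show that the remainder matrix has norm at most $3\sqrt{N/d}\,\|\Omega\|_F$. For every $v$, all but $\varepsilon N$ entries of its product with $v$ are therefore at most $3\varepsilon^3\|\Omega\|_F|v|$ in absolute value.

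Treat the exceptional entries as further alterations, and apply (M) to the projections. Since mad is Lipschitz in the maximum norm,
$$\operatorname{mad}(Yv)=(1+O(\varepsilon))|\Omega v|+O(\varepsilon^3\|\Omega\|_F|v|)\quad\text{uniformly in }v.$$
The singular values of $\Omega B^{1/2}O$ are $(1+O(\varepsilon))\lambda_j$. The Courant–Fischer formula gives
$$|\hat\lambda_j-\lambda_j|\le C\varepsilon\lambda_j+C\varepsilon^3\|\Omega\|_F\qquad(j\le J).$$
As $J\le2\varepsilon^{-4}$, it follows that
$$\max_{j\le J}|\hat\lambda_j-\lambda_j|\le C\varepsilon\kappa,\qquad\sum_{j\le J}(\hat\lambda_j-\lambda_j)^2\le C\varepsilon^2\|\Omega\|_F^2.\tag{7}$$

*Remaining variance.* The squared norm of a latent row of $Y$ has mean $\|\Omega\|_F^2$ and centred $\psi_1$ norm at most $C\|\Omega\|\|\Omega\|_F$. The trimmed mean is monotone and positively homogeneous. So (6) and Lemma 3 give
$$\hat v-\|\Omega\|_F^2=O_P\big((\varepsilon t+\varepsilon L\sqrt t)\kappa^2\big)=O_P(\sqrt{\varepsilon t}\,\kappa^2).$$
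Put $\sigma^2=2\sum_{j>J}\lambda_j^2$. By (7), the first term in the definition of $\hat\sigma^2$ equals $\sigma^2+O_P(\sqrt{\varepsilon t}\,\kappa^2)$. The second term is of exact order $(\varepsilon t)^{1/4}\kappa^2$. Hence
$$0\le\hat\sigma^2-\sigma^2\le C(\varepsilon t)^{1/4}\kappa^2.\tag{8}$$

*Coupling.* Fix Phase I data satisfying (7) and (8). For $j>J$ we have $\lambda_j\le\varepsilon^2\|\Omega\|_F$. Apply (K6) with $a=c/(\varepsilon^2\|\Omega\|_F)$ to couple $\sum_{j>J}\lambda_j(g_j^2-1)$ with $Z_0\sim N(0,\sigma^2)$, independently of $g_0,\dots,g_J$. Then $\widehat S$ has the law of $Q_\Omega+r_1+r_2+r_3$, where
$$r_1=Z_0-\sum_{j>J}\lambda_j(g_j^2-1),\quad r_2=\sum_{j\le J}(\hat\lambda_j-\lambda_j)(g_j^2-1),\quad r_3=\sqrt{\hat\sigma^2-\sigma^2}\,g_0.$$
Outside probability $Ce^{-Kt}$, (K6) gives $|r_1|\le C\varepsilon^2\sqrt t\,(Kt+L)\kappa$, and (K1) with (7) gives $|r_2|\le CK\varepsilon t\kappa$. Both bounds are $o(\kappa)$. By (8), $r_3$ is an independent normal variable with standard deviation $o(\kappa)$. So all three terms are negligible for $\Omega$.

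For fixed $0<\gamma<1/2$, Lemma 2 yields
$$\Pr\big(\widehat S>q_{(1\pm\gamma)\alpha}(\Omega)\big)=(1\pm\gamma)\alpha+o(\alpha).$$
Thus $\hat q$ eventually lies between these two quantiles. By Lemma 1(a), both are within $C\gamma\kappa$ of $q_\alpha(\Omega)$. Since $\gamma$ is arbitrary, the proposition follows. ∎

## Appendix D. Proofs of the main results

**Proof of Theorem 1.** Write $\kappa=\kappa(\rho)$ and $q=q_\alpha(\rho)$. By Lemma 4 and Proposition 1, there are Phase I events $\mathcal E$ with $\Pr(\mathcal E)\to1$, and numbers $\gamma_m\to0$, such that $\kappa(\Omega)\le2\kappa$ and $|\hat q-q|\le\gamma_m\kappa$ on $\mathcal E$.

For a new observation $X$, put $y=\widehat D^{-1/2}(X-\mu)$ and $R=T(X)-(|y|^2-\operatorname{tr}\Omega)$. Given $\widehat D$ and $X$, the latent distances in Step 2 are i.i.d. with mean $|y|^2+\operatorname{tr}\Omega$. Their centred $\psi_1$ norm is at most $C(|\Omega^{1/2}y|+\|\Omega\|_F)$. Applying Lemma 3 to both trimmed means gives, conditionally on $\widehat D$ and $X$,
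$$\|R\|_{\psi_1}\le C\eta\big(|\Omega^{1/2}y|+\|\Omega\|_F\big).\tag{9}$$

*Part 1.* Let $X=\mu+D^{1/2}\rho^{1/2}g$. The known-parameter statistic is $Q_\rho$, and $T(X)=Q_\rho+Q_\Delta+R$. By Gaussian concentration, $|\Omega^{1/2}y|\le\|\Omega\|_F+\sqrt{2Kt}\,\|\Omega\|$ outside probability $e^{-Kt}$. When this holds and $\kappa(\Omega)\le2\kappa$, the bound (9) is at most $C\eta\sqrt{Kt}\,\kappa=o(\kappa)$.

Thus $R\,1_{\mathcal E}$, $(\hat q-q)1_{\mathcal E}$ and $Q_\Delta$ are all negligible for $\rho$. If the charts disagree, then
$$|Q_\rho-q|\le|Q_\Delta|+|R|+|\hat q-q|.$$
Lemma 2 with $\gamma=1/3$ gives $\mathrm E[\ell\,1_{\mathcal E}]\to0$, which proves Part 1.

*Part 2.* Take any sequence of shifts, put $b=D^{-1/2}\delta$, and let $X=\mu+D^{1/2}(b+\rho^{1/2}g)$. The known-parameter statistic is $S=Q_\rho+2b'\rho^{1/2}g+|b|^2$, and
$$T(X)-S=Q_\Delta+2b'\Theta\rho^{1/2}g+b'\Theta b+R.$$
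Using (3) with $l=2$, together with (9), we find
$$T(X)-S=O_P\big(\eta_0|b|^2+\eta\sqrt\kappa\,|b|+\eta\sqrt t\,\kappa\big).$$
By passing to subsequences, it suffices to consider two cases.

If $|b|^2=O(t\kappa)$, this error is $o_P(\kappa)$ by (1), and so is $\hat q-q$. Since $\operatorname{Var}S\ge2\|\rho\|_F^2\ge c\kappa^2$, (K3) gives $\Pr(|S-q|\le\gamma\kappa)\le C\sqrt\gamma$ for every $\gamma>0$. Hence the probability of disagreement tends to zero.

If $|b|^2/(t\kappa)\to\infty$, then $S-q=|b|^2(1+o_P(1))$, and all errors are $o_P(|b|^2)$. Both charts then signal with probability tending to one. ∎

**Proof of Theorem 2.** We use the two-point method, with a mixture construction of the kind in Chen et al. (2018) and Roquain and Verzelen (2022). Let $\mu=0$ and $\Sigma_i=\sigma_i^2\mathbf 1\mathbf 1'$, where $\sigma_0=1$, $\sigma_1=1+a/t$ and $a>0$ is a small constant. Take the outliers to be multiples of $\mathbf 1$ as well. Each observation then reduces to a scalar, with in-control density $f_i$ equal to that of $N(0,\sigma_i^2)$.

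The two known-parameter charts disagree on
$$\mathcal I=\{z_{\alpha/2}<|x|\le\sigma_1z_{\alpha/2}\}.$$
Since $z_{\alpha/2}^2\asymp t$, we have $\int_{\mathcal I}f_0\ge ca\alpha$, and $c\le f_1/f_0\le C$ on $\mathcal I$. So the losses $\ell_0,\ell_1$ of any signal region under the two processes satisfy $\max(\ell_0,\ell_1)\ge ca$. It remains to make the Phase I samples hard to distinguish. Along a subsequence, one of the following cases holds for some $c_0>0$.

*Case 1: $t/\sqrt m\ge c_0$.* Use no outliers. The Kullback–Leibler divergence between the samples is at most $Cma^2/t^2\le Ca^2/c_0^2$. For small $a$, their total variation distance is at most $1/2$. Then $\ell\ge ca$ with probability at least $1/4$ under one of the two processes.

*Case 2: $t/\sqrt m\to0$ and $\varepsilon t\ge c_0$.* For small $a$, the total variation distance $\nu$ between $f_0$ and $f_1$ satisfies $\nu\le Ca/t\le\varepsilon/2$. Draw the sample from
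$$f=\max(f_0,f_1)/(1+\nu).$$
For either $i$, this is a mixture of $f_i$, with weight $1/(1+\nu)$, and an outlier density. Since $\varepsilon m\to\infty$, under either interpretation there are at most $\varepsilon m$ outliers with probability tending to one. The data have the same law under both. Conditioning on the outlier positions therefore produces an admissible configuration for which $\ell\ge ca$ with probability at least $1/2-o(1)$. ∎

**Proof of Corollary 1.** Here $t\sim\log m$, so (B) holds for each half when $\varepsilon\log m\to0$. Given one half, the expected number of disagreements among the in-control observations of the other is at most $m\alpha\ell=\beta\ell$. This tends to zero in probability. The known-parameter chart has at least one false alarm with probability $1-(1-\beta/m)^{m(1-o(1))}\to1-e^{-\beta}$. The statement about shifted observations is Part 2 of Theorem 1.

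For the converse, use Case 2 above. Since $\int_{\mathcal I}f\ge ca\beta/m$, some observation falls in $\mathcal I$ with probability bounded away from zero. Given the data, the first such observation is in control with probability $f_i/\max(f_0,f_1)\ge c$ under either interpretation. Any decision about it contradicts one of the two known-parameter charts. The two probabilities of disagreement on an in-control observation therefore have a sum bounded away from zero. ∎
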